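# FAST AND SLOW PROJECTION SCHEMES FOR DEFLECTED CONDITIONAL SUBGRADIENT METHODS WITH POLYAK STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deflected subgradient method for a constrained convex problem handles three vectors that can be projected on the tangent cone: the subgradient, the stored direction, and the direction of the step. D'Antonio and Frangioni introduced the resulting eight schemes and left open their complexity and the choice among them. We determine the worst-case order of the best-iterate error for all eight, assuming a Polyak stepsize, an exact oracle, a known optimal value, and deflection parameters $\alpha_k\le 1/2$ fixed in advance with $0\le 1/\alpha_{k+1}-1/\alpha_k\le 1/10$. With an explicit stepsize parameter, five schemes and a projected "heavy ball" method attain the optimal order $1/\sqrt K$ after $K\ge\alpha_1^{-2}$ iterations, with an absolute constant. The other three have worst-case error of order $1/\sqrt{\alpha_1+\dots+\alpha_K}$. The lower bound holds on linear programs in three variables, for every admissible sequence of stepsize parameters fixed in advance. For $\alpha_k=10/(k+19)$ the two orders are $1/\sqrt K$ and $1/\sqrt{\log K}$, so the choice of the projected vectors changes the iteration complexity exponentially. On boxes, seven of the eight schemes are fast.

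**Key words.** convex programming, conditional subgradient methods, deflection, Polyak stepsize, complexity, lower bounds

**AMS subject classification.** 90C25, 90C60

## 1. Introduction.

This paper deals with the efficiency of subgradient methods for the problem

$$f^*=\min\{f(x):x\in X\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $X$ is closed and convex, and an optimal solution $x^*$ exists. At each iterate $x_k\in X$ an oracle returns $f(x_k)$ and some $g_k\in\partial f(x_k)$. We denote by $G$ a bound on the norm of the subgradients over $X$, and by $R$ a bound on $\|x_1-x^*\|$. When $f^*$ is known, the Polyak stepsize [12] gives the iteration

$$x_{k+1}=P_X(x_k-\nu_kd_k),\qquad \nu_k=\beta_k\frac{\lambda_k}{\|d_k\|^2},\qquad \lambda_k=f(x_k)-f^*.\tag{1.2}$$

For $d_k=g_k$ and $\beta_k=1$, the error $\varepsilon_K=\min_{k\le K}\lambda_k$ is at most $GR/\sqrt K$. No deterministic first-order method has a better guarantee in large dimension [6].

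Two modifications of the direction are in common use. *Deflection* [4, 3, 2] mixes the subgradient with the previous direction. *Conditional* methods [10] take the tangent cone $T_k$ of $X$ at $x_k$ into account, replacing a vector $a$ of iteration $k$ by $\widehat a=-P_{T_k}(-a)$. D'Antonio and Frangioni [5] combined them as follows:

$$\tilde d_k=\alpha_k\bar g_k+(1-\alpha_k)v_k,\qquad \bar g_k\in\{g_k,\widehat g_k\},\quad v_{k+1}\in\{\tilde d_k,\widehat d_k\},\quad d_k\in\{\tilde d_k,\widehat d_k\}.\tag{1.3}$$

Here $\widehat d_k=-P_{T_k}(-\tilde d_k)$, and $v_1=\bar g_1$, so that the first step is not deflected. Fixing the three choices gives eight *schemes*, which we name by the triple $(\bar g,v,d)$. For instance, $(g,\tilde d,\widehat d)$ averages the raw subgradients and projects the average only in order to move.

Convergence is proved in [5, Theorem 3.5] when $0<\beta^*\le\beta_k\le\alpha_k$, for all the schemes except the two of the form $(\cdot,\widehat d,\tilde d)$. That analysis does not distinguish among the six schemes it covers. Section 5.2 of [5] asks for complexity estimates, for guidance in choosing the scheme, and for a comparison with "heavy ball" methods, to which the analysis does not apply. An extensive computational study of this family of methods followed [7], but we know of no complexity separation between the schemes.

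Several related complexity results are available. For $X=\mathbb R^n$, where all the schemes coincide, Wang, Johansson, and Zhang [14] analyze the case of constant $\beta_k=\alpha_k$, with bounds that deteriorate as $\alpha_k$ becomes small. Zamani and Glineur [16] and Gower et al. [8] obtain the optimal rate for momentum methods with Polyak-type stepsizes different from (1.2). Projected momentum methods with other stepsize rules are studied in [1, 13]. None of these works concerns projections on the tangent cone.

We call the deflection sequence *regular* if

$$0<\alpha_1\le\tfrac12,\qquad 0\le\Delta_k:=1/\alpha_{k+1}-1/\alpha_k\le\tfrac1{10}\quad\text{for all }k,\tag{1.4}$$

and we define the *reference* stepsize parameter

$$\beta_k=\alpha_k(1-\alpha_k)/2.\tag{1.5}$$

Every constant $\alpha_k=\alpha\in(0,1/2]$ is regular. So is $\alpha_k=10/(k+19)$, which averages with polynomially increasing weights, as is done for primal recovery in [9]. For regular sequences we prove the following classification.

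| Group | Schemes $(\bar g,v,d)$ | Worst-case value of $\varepsilon_K/(GR)$ |
|---|---|---|
| A | $(g,\widehat d,\widehat d)$, $(\widehat g,\widehat d,\widehat d)$, $(\widehat g,\tilde d,\tilde d)$ | $\le\max\{4/\sqrt K,\ 32/(\alpha_1K)\}$ under (1.5) |
| B | $(g,\widehat d,\tilde d)$, $(\widehat g,\widehat d,\tilde d)$ | $\le\max\{27/\sqrt K,\ 32/(\alpha_1K)\}$ under (1.5) |
| C | $(g,\tilde d,\widehat d)$, $(\widehat g,\tilde d,\widehat d)$, $(g,\tilde d,\tilde d)$ | $\ge 1/(24\sqrt{1+\alpha_1+\dots+\alpha_K})$ for any fixed sequence $0<\beta_k\le\alpha_k$ |

The last bound is tight up to a constant. The bound for group A also holds for the *heavy ball schemes*, obtained from (1.3) by storing $v_{k+1}=(x_k-x_{k+1})/\nu_k$ instead.

The outcome differs from what the discussion in [5] suggests. There, the four schemes with $d_k=\widehat d_k$ are the natural candidates, since they move along tangent directions. Two of these turn out to be as slow as the scheme that projects no direction at all. The two schemes excluded from [5, Theorem 3.5] are instead of optimal order.

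## 2. Preliminary results.

Throughout, the scheme and the sequences $\{\alpha_k\}$, $\{\beta_k\}$ are fixed in advance, and

$$0<\beta_k\le\alpha_k\le1/2.\tag{2.1}$$

We write

$$\theta_k=1-\alpha_k,\qquad \tau_k=\theta_k/\alpha_k\ge1,\qquad S_K=\beta_1+\dots+\beta_K,$$

so that $\Delta_k=\tau_{k+1}-\tau_k$. Worst cases are taken over $n$, $f$, $X$, $x_1$, and the oracle, for given $G$ and $R$. The method stops if $\lambda_k=0$; hence, in proving upper bounds we assume $\varepsilon_K>0$.

Let $N_k$ be the normal cone of $X$ at $x_k$. The analysis uses the direction actually followed and the corrections made by the two projections:

$$w_k=(x_k-x_{k+1})/\nu_k,\qquad p_k=\widehat d_k-\tilde d_k,\qquad q_k=w_k-d_k.$$

### 2.1. Technical lemmas.

We first collect some standard facts.

**LEMMA 2.1.** *The following hold for the eight schemes and for the heavy ball schemes.*

(i) *For any vector $a$ at iteration $k$, one has $\widehat a-a\in N_k$ and $\|a\|^2=\|\widehat a\|^2+\|\widehat a-a\|^2$. Moreover, $\langle\widehat a,m\rangle\ge0$ and $\|\widehat a\|\le\|a+m\|$ for all $m\in N_k$.*

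(ii) *One has $p_k\in N_k$, $q_k\in N_{k+1}$, and*

$$\langle p_k,w_k\rangle\ge0\ge\langle q_k,w_k\rangle,\qquad \|w_k\|^2\le\langle d_k,w_k\rangle,\qquad\|w_k\|\le\|d_k\|.\tag{2.2}$$

(iii) *One has $f(x)\ge f(x_k)+\langle\bar g_k,x-x_k\rangle$ for all $x\in X$, and $\|\bar g_k\|\le G$, $\|d_k\|\le G$.*

*Proof.* Moreau's decomposition gives $\widehat a-a=P_{N_k}(-a)$, which is orthogonal to $\widehat a\in-T_k$. Thus $\langle\widehat a,m\rangle\ge0$ and $\langle\widehat a,a+m\rangle\ge\|\widehat a\|^2$, which proves (i).

For (ii), $\nu_kq_k=(x_k-\nu_kd_k)-x_{k+1}$ is normal to $X$ at $x_{k+1}$. The first two inequalities follow by testing $p_k\in N_k$ against $x_{k+1}$ and $q_k\in N_{k+1}$ against $x_k$. The others follow from $d_k=w_k-q_k$.

Finally, $\bar g_k\in g_k+N_k$ gives the inequality in (iii), and the norm bounds follow by induction from (i) and (2.2). ∎

The next lemma refines the argument of [5, Lemma 3.1]. We need an inequality for $v_{k+1}$ only at the new point $x_{k+1}$, and this allows us to include group B and the heavy ball schemes.

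**LEMMA 2.2.** *For the eight schemes and for the heavy ball schemes, $d_k\ne0$ as long as $\lambda_k>0$. If $\beta_k\le\alpha_k/2$ for all $k$, then*

$$\varepsilon_K\sum_{k=1}^K\nu_k\le R^2\qquad\text{and}\qquad\varepsilon_K\le GR/\sqrt{S_K}.\tag{2.3}$$

*Proof.* Let $U_k=\langle\tilde d_k,x_k-x^*\rangle-\beta_k\lambda_k$ and $U_0=\lambda_1$. For $a\in\{\tilde d_k,\widehat d_k\}$, Lemma 2.1 gives

$$\langle a,x_k-x^*\rangle\ge U_k+\beta_k\lambda_k,\qquad \langle a,w_k\rangle\le\langle\widehat d_k,w_k\rangle\le\|d_k\|^2.$$

Since $\nu_k\|d_k\|^2=\beta_k\lambda_k$, we get $\langle a,x_{k+1}-x^*\rangle\ge U_k$. This also holds for $a=w_k=d_k+q_k$, because $q_k\in N_{k+1}$. Hence $\langle v_{k+1},x_{k+1}-x^*\rangle\ge U_k$ in all cases, and (1.3) yields

$$U_k\ge(\alpha_k-\beta_k)\lambda_k+\theta_kU_{k-1}\qquad(k\ge1).$$

By induction $U_k\ge0$, so $\langle d_k,x_k-x^*\rangle\ge\beta_k\lambda_k>0$ and the step is well defined.

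If $\beta_k\le\alpha_k/2$, the same induction gives $U_k\ge\varepsilon_K/2$ for $k\le K$. Therefore

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le-2\nu_k(U_k+\beta_k\lambda_k)+\nu_k\beta_k\lambda_k\le-\nu_k\varepsilon_K.$$

Summing proves the first inequality in (2.3). The second follows from $\nu_k\ge\beta_k\varepsilon_K/G^2$. ∎

For comparison, we recall the classical lower bound (cf. [6]).

*Observation 2.3.* For each of these schemes, the worst-case value of $\varepsilon_K$ is at least $GR/\sqrt K$.

*Proof.* Take $X=\mathbb R^K$, $x_1=0$, and $f(x)=G\max\{-R/\sqrt K,x^1,\dots,x^K\}$. Let the oracle select the first maximal coordinate. Then $x_k$ is supported on the first $k-1$ coordinates, so $f(x_k)\ge0$ for $k\le K$, while $f^*=-GR/\sqrt K$. ∎

## 3. Fast schemes.

The second bound in (2.3) uses only $\|d_k\|\le G$. We now show that in groups A and B the direction is on average much shorter, so that $\nu_k$ is large even if $\beta_k$ is small. By rescaling $f$ and $x$, we assume $G=R=1$ in the lemmas and proofs of this section.

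### 3.1. Length of the direction.

The starting point is a discrete form of the energy balance of the heavy ball [11].

**LEMMA 3.1.** *Let $k<K$, $\alpha=\alpha_{k+1}$, and $\theta=\theta_{k+1}$. The inequality*

$$\|d_{k+1}\|^2\le\theta^2\|d_k\|^2+2\alpha\theta\,\frac{\lambda_k-\lambda_{k+1}}{\nu_k}+\alpha^2\chi_k\tag{3.1}$$

*holds with $\chi_k=1$ for group A and for the heavy ball schemes. For group B it holds with*

$$\chi_k=1-J_k^2+2\tau_{k+1}\langle\bar g_{k+1},p_k-q_k\rangle,\qquad J_k=\tau_{k+1}\|p_k\|.$$

*Proof.* Lemma 2.1(iii) at $x_{k+1}$, with $x=x_k$, gives

$$\langle\bar g_{k+1},w_k\rangle\le(\lambda_k-\lambda_{k+1})/\nu_k.\tag{3.2}$$

For the heavy ball schemes, $\|d_{k+1}\|\le\|\alpha\bar g_{k+1}+\theta w_k\|$. The same is true for $(\cdot,\widehat d,\widehat d)$, by Lemma 2.1(i) with $m=\theta q_k\in N_{k+1}$. Squaring and using (2.2) and (3.2) gives (3.1).

For $(\widehat g,\tilde d,\tilde d)$ we have $d_{k+1}=\alpha\widehat g_{k+1}+\theta d_k$. Since $\langle\widehat g_{k+1},q_k\rangle\ge0$, we have $\langle\widehat g_{k+1},d_k\rangle\le\langle\widehat g_{k+1},w_k\rangle$, and we conclude in the same way.

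For group B we have $d_{k+1}=\alpha\bar g_{k+1}+\theta\widehat d_k$. Expand the square, and use (3.2) together with $\|\widehat d_k\|^2=\|d_k\|^2-\|p_k\|^2$ and $\widehat d_k=w_k+p_k-q_k$. ∎

In group B a single $\chi_k$ can be large. The excess is compensated by the projection made at the following iteration.

**LEMMA 3.2.** *Let $e_k=\lambda_k\nu_k^{-1/5}$. Under (1.4) and (1.5), the schemes of group B satisfy*

$$\sum_{k<K}\chi_k\nu_k^{4/5}\le45\sum_{k\le K}\nu_k^{4/5}+\tfrac12\tau_Ke_K.\tag{3.3}$$

*Proof.* We claim that for $k<K$,

$$\chi_k\nu_k^{4/5}\le(9+4J_k-J_k^2)\nu_k^{4/5}+8J_{k+1}\nu_{k+1}^{4/5}.\tag{3.4}$$

With $\alpha$ and $\theta$ as in Lemma 3.1, we distinguish two cases.

*Case I: $\|d_k\|\le4\alpha$.* By (2.2), $\langle\widehat d_k,w_k\rangle\ge\|w_k\|^2$. Hence $\|p_k-q_k\|=\|\widehat d_k-w_k\|\le\|\widehat d_k\|\le4\alpha$. This gives $\chi_k\le9-J_k^2$, and (3.4) holds.

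*Case II: $\|d_k\|>4\alpha$.* We first show that

$$\chi_k\le1-J_k^2+4J_k+4J_{k+1}.\tag{3.5}$$

This is immediate if $\langle\bar g_{k+1},q_k\rangle\ge0$. Otherwise $q_k\neq0$, and $\langle\widehat d_{k+1},q_k\rangle\ge0$ and (2.2) give

$$\langle p_{k+1},q_k\rangle\ge-\langle\tilde d_{k+1},q_k\rangle\ge\theta\langle q_k-p_k-w_k,q_k\rangle\ge\theta\|q_k\|(\|q_k\|-\|p_k\|).$$

Thus $\tau_{k+1}\|q_k\|\le J_k+\|p_{k+1}\|/\alpha\le J_k+2J_{k+1}$, because $\tau_{k+2}\ge\tau_{k+1}\ge1/(2\alpha)$. This proves (3.5).

Next, (1.4) gives $\alpha_k\le\frac{21}{20}\alpha$, whence $\beta_{k+1}\ge\frac{20}{21}\beta_k$ and $\beta_k\le\frac{21}{40}\alpha$. Moreover,

$$\|d_{k+1}\|\le\alpha+\|d_k\|\le\tfrac54\|d_k\|,\qquad \lambda_{k+1}\ge\lambda_k-\nu_k\|d_k\|=\lambda_k\Big(1-\frac{\beta_k}{\|d_k\|}\Big)\ge\tfrac{139}{160}\lambda_k.$$

Therefore $\nu_{k+1}/\nu_k\ge\frac{20}{21}\cdot\frac{139}{160}\cdot\frac{16}{25}>\frac12$, and (3.5) implies (3.4).

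Summing (3.4) and using $9+12J-J^2\le45$, we bound the left side of (3.3) by $45\sum_{k\le K}\nu_k^{4/5}+J_K^2\nu_K^{4/5}$. Finally, $\tau_{K+1}\le1/\alpha_K$ and $\|p_K\|\le\|d_K\|$ give $J_K^2\le\|d_K\|^2/\alpha_K^2=\tau_K\lambda_K/(2\nu_K)$. ∎

### 3.2. Complexity estimates.

Inequality (3.1) does not telescope, because $\nu_k$ may oscillate. The quantity $e_k=\lambda_k\nu_k^{-1/5}$ is chosen to absorb these oscillations.

**LEMMA 3.3.** *Under (1.5), (3.1), and $0\le\Delta_k\le1$, one has*

$$\tfrac52\tau_{k+1}e_{k+1}+c_ke_k\le\tfrac52\tau_ke_k+\chi_k\nu_k^{4/5},\qquad c_k=\tfrac12(1-\Delta_k)\theta_k(1+\theta_k)-2\Delta_k.\tag{3.6}$$

*Proof.* Substitute $\|d_j\|^2=\beta_j\lambda_j/\nu_j$ in (3.1) and divide by $\alpha_{k+1}^2$. By (1.5), the result is

$$\frac{\tau_{k+1}\lambda_{k+1}}2\Big(\frac1{\nu_{k+1}}+\frac4{\nu_k}\Big)\le(\tau_{k+1}^2\beta_k+2\tau_{k+1})\frac{\lambda_k}{\nu_k}+\chi_k.$$

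The arithmetic-geometric mean inequality gives $1/\nu_{k+1}+4/\nu_k\ge5\nu_{k+1}^{-1/5}\nu_k^{-4/5}$. Multiplying by $\nu_k^{4/5}$, we obtain

$$\tfrac52\tau_{k+1}e_{k+1}\le(\tau_{k+1}^2\beta_k+2\tau_{k+1})e_k+\chi_k\nu_k^{4/5}.$$

Since $\beta_k=\tau_k\alpha_k^2/2$ and $\alpha_k\tau_{k+1}=\theta_k+\alpha_k\Delta_k$,

$$\tfrac52\tau_k-2\tau_{k+1}-\tau_{k+1}^2\beta_k=\tfrac12(1-\Delta_k)\theta_k(1+\theta_k+\alpha_k\Delta_k)-2\Delta_k\ge c_k.\qquad∎$$

**THEOREM 3.4.** *Assume (1.4) and (1.5). Let $\kappa=1$ for group A and for the heavy ball schemes, and $\kappa=45$ for group B.*

(i) *For every instance of (1.1) and every $K$,*

$$\varepsilon_K\le GR\,\max\Big\{4\sqrt{\frac\kappa K},\ \frac{32}{\alpha_1K}\Big\}.$$

(ii) *If also $\alpha_k\to0$ and $\Delta_k\to0$, then for group A and for the heavy ball schemes the worst-case value of $\varepsilon_K$ is $(1+o(1))\,GR/\sqrt K$ as $K\to\infty$.*

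*Proof.* Write $\varepsilon=\varepsilon_K$. Under (1.4) we have $1\ge c_k\ge\frac9{10}\cdot\frac38-\frac15>\frac18$. Since $\lambda_1\le1$ and $\|d_1\|\le1$, we have $e_1\le\beta_1^{-1/5}\le(4/\alpha_1)^{1/5}$, so $\frac52\tau_1e_1\le4\alpha_1^{-6/5}$.

Sum (3.6) over $k<K$, using (3.3) for group B. The coefficient left on $e_K$ is at least $2\tau_K\ge c_K$, and therefore

$$\sum_{k\le K}c_ke_k\le4\alpha_1^{-6/5}+\kappa\sum_{k\le K}\nu_k^{4/5}.\tag{3.7}$$

By (2.3), $\sum_{k\le K}\nu_k\le1/\varepsilon$. For $0\le j<K$, Jensen's inequality then gives

$$\sum_{k\le K}\nu_k^{4/5}\le K^{1/5}\varepsilon^{-4/5},\qquad\sum_{j<k\le K}e_k\ge\varepsilon\sum_{j<k\le K}\nu_k^{-1/5}\ge(\varepsilon(K-j))^{6/5}.$$

Dividing (3.7) by $(\varepsilon K)^{6/5}$ yields

$$\Big(1-\frac jK\Big)^{6/5}\inf_{k>j}c_k\le\frac4{(\alpha_1\varepsilon K)^{6/5}}+\frac\kappa{\varepsilon^2K}.\tag{3.8}$$

*Point i.* For $j=0$ the left side of (3.8) is at least $1/8$. Hence one of the two terms on the right is at least $1/16$, which is the claim.

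*Point ii.* Now $c_k\to1$. Choose $j=\lfloor\sqrt K\rfloor$, so that the left side of (3.8) tends to 1. On any instance with $\varepsilon\ge1/\sqrt K$, the first term on the right is at most $4(\alpha_1\sqrt K)^{-6/5}$. Hence $\varepsilon^2K\le1+o(1)$ uniformly over the instances. Observation 2.3 gives the reverse inequality. ∎

The sequence $\alpha_k=5/(9+\sqrt k)$ satisfies the hypotheses of (ii). Thus the weight of the new subgradient can vanish without any loss in the leading constant.

Uniform averaging is not regular, but a polynomial rate survives.

**PROPOSITION 3.5.** *Let $\alpha_k=1/(k+1)$ and assume (1.5). Then group A and the heavy ball schemes satisfy $\varepsilon_K\le2GR\,K^{-1/5}$.*

*Proof.* Here $\tau_k=k$ and $c_k=-2$, so (3.6) reads

$$e_{k+1}\le\Big(1-\frac1{5(k+1)}\Big)e_k+\frac{2\nu_k^{4/5}}{5(k+1)}.$$

Multiply by $(k+2)^{1/5}$, use $(1+t)^{1/5}(1-t/5)\le1$ with $t=1/(k+1)$, and sum. Since $\sum_{k\geq1}(k+2)/(k+1)^5<1$, Hölder's inequality and (2.3) give, for $k\le K$ and $\varepsilon=\varepsilon_K\le1$,

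$$(k+1)^{1/5}e_k\le8^{1/5}+\tfrac25\varepsilon^{-4/5}\le2\varepsilon^{-4/5}.$$

Hence $\nu_k\ge(k+1)\varepsilon^9/32$. Inserting this in (2.3) gives $\varepsilon^{10}K^2\le64$. ∎

## 4. Slow schemes.

We now show that for group C the bound $GR/\sqrt{S_K}$ in (2.3) cannot be improved by more than a constant. In the examples, two facets meet at an obtuse angle and $f$ decreases slowly along their common edge. The two schemes with $d_k=\widehat d_k$ jump from one facet to the other without landing on the edge. The tangent cone therefore never reveals both constraints, the direction stays long, and the stepsize stays small.

This is akin to the jamming of feasible direction methods [15]. Here it has to persist under the averaging in (1.3) and under arbitrary stepsize parameters.

### 4.1. The wedge.

Fix $0<\rho\le1/3$ and $0<\eta\le1/12$. Let $u_1,u_2\in\mathbb R^2$ be unit vectors with $\langle u_1,u_2\rangle=-\rho$, and set $u_{k+2}=u_k$. Let $W$ be the cone they generate and $c=(u_1+u_2)/(1-\rho)$. Then $\langle c,u_k\rangle=1$ and $2\le\|c\|^2\le3$. Writing $x=(y,z)$, consider

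$$X=W\times[0,\infty),\qquad f(y,z)=\langle c,y\rangle+\varphi(z),\tag{4.1}$$

where either $\varphi(z)=\eta z$ or $\varphi(z)=\eta z^2/2$. In both cases $x^*=0$ and $f^*=0$.

Let $\ell_k=\varphi(z_k)$, so that $\lambda_k\ge\ell_k$, and write $\tilde d_k=(b_k,\zeta_k)$. The starting point is

$$z_1=1,\qquad y_1=a_2u_2+sc,\qquad\text{where}\quad a_2=\rho\beta_1\ell_1,\quad s=\frac{\beta_1(a_2+\ell_1)}{(1-\beta_1)\|c\|^2+\eta^2}.\tag{4.2}$$

**LEMMA 4.1.** *Assume $\Delta_k\le1$ and $\beta_{k+1}\ge\frac52\rho\beta_k$ for $k<K$. Then every scheme of group C, applied to (4.1)–(4.2), satisfies for $k\le K$*

$$\nu_k\le13\beta_k\ell_k,\qquad\|y_k\|\le2\eta,\tag{4.3}$$

$$z_k\ge z_{k+1}=z_k-\nu_k\zeta_k\ge(1-13\eta^2\beta_k)z_k>0.\tag{4.4}$$

*Proof.* We use induction on $k$. If $z_1,\dots,z_k\in(0,1]$, no projection has affected the last coordinate. Thus $\zeta_k$ is a convex combination of $\varphi'(z_1),\dots,\varphi'(z_k)$, and $0<\zeta_k\le\eta$. Since $\ell_k\le\eta z_k$, (4.3) at iteration $k$ implies (4.4), and also

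$$\ell_{k+1}\ge(1-13/288)^2\ell_k\ge\tfrac9{10}\ell_k.\tag{4.5}$$

It therefore suffices to prove (4.3).

The point $x_1$ is interior, so $d_1=(c,\eta)$. The definition of $s$ gives $\nu_1=s$, and hence $y_2=a_2u_2$. Moreover $a_2\le\ell_1/6$ and $s\le\frac76\beta_1\ell_1$, which proves (4.3) for $k=1$. For $k\ge2$ we distinguish two cases.

*Case I: the scheme $(g,\tilde d,\tilde d)$.* Here $d_k=(c,\zeta_k)$. For $a,\nu\ge0$, taking inner products with $u_1$ and $u_2$ shows that $P_W(au_2-\nu c)=\max\{a-\nu,0\}u_2$. Hence $y_k=a_ku_2$ with $a_{k+1}=\max\{a_k-\nu_k,0\}$.

Since $\ell_{k+1}\ge\ell_k-\eta^2\nu_k$, the inequality $a_2\le\ell_2$ propagates to $a_k\le\ell_k$. Thus $\nu_k\le\beta_k(a_k+\ell_k)/2\le\beta_k\ell_k$, and (4.3) holds.

*Case II: the schemes $(\cdot,\tilde d,\widehat d)$.* Let $h_k=\langle b_k,u_k\rangle$, so that $h_1=1$. We add to the induction, for $k\ge2$, the statements

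$$y_k=a_ku_k,\qquad0<a_k\le\rho\beta_{k-1}\ell_{k-1}/h_{k-1},\tag{4.6}$$

$$b_k\in W,\qquad\max\{1/3,\beta_k\}\le h_k\le2h_{k-1}.\tag{4.7}$$

Statement (4.6) holds for $k=2$. Assume it holds up to iteration $k$. Then the tangent cone of $W$ at $y_k$ is the half-plane bounded by $\mathbb Ru_k$ that contains $W$. Consequently, for $b\in W$, the operation $a\mapsto\widehat a$ sends $(b,\zeta)$ to $(\langle b,u_k\rangle u_k,\zeta)$.

We first prove (4.7). If $\bar g=g$, then $b_k=c$ and $h_k=1$, so it is immediate. If $\bar g=\widehat g$, then $b_1=c$ and $b_k=\alpha_ku_k+\theta_kb_{k-1}\in W$. With $h_k'=\langle b_k,u_{k+1}\rangle$, this gives

$$h_k=\alpha_k+\theta_kh'_{k-1},\qquad h_k'=-\rho\alpha_k+\theta_kh_{k-1},\qquad h_1=h_1'=1.$$

The hypothesis $\Delta_{k-1}\le1$ means $\theta_k\alpha_{k-1}\le\alpha_k$. Adding and subtracting the two recurrences, we obtain by induction

$$h_k+h_k'\ge1-\rho,\qquad0\le h_k-h_k'\le(1+\rho)\alpha_k.$$

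Hence $h_k\ge1/3$ and $h_k'\ge(1-3\rho)/4\ge0$, and the same holds at iteration $k-1$. It follows that

$$\beta_k\le\alpha_k\le h_k\le\alpha_k+\theta_kh_{k-1}\le(1+2\alpha_k)h_{k-1}\le2h_{k-1},$$

which proves (4.7).

We now have $d_k=(h_ku_k,\zeta_k)$ and $\nu_k=\beta_k(a_k+\ell_k)/(h_k^2+\zeta_k^2)$. From (4.5), (4.6), and $\beta_{k-1}\le h_{k-1}$, we get $a_k\le\ell_{k-1}/3\le\frac{10}{27}\ell_k$. Therefore $\nu_k\le9\cdot\frac{37}{27}\beta_k\ell_k$, and (4.3) holds.

It remains to prove (4.6) at iteration $k+1$. Since $\zeta_k^2\le h_k^2/16$,

$$\nu_kh_k\ge\frac{16}{17}\,\frac{\beta_k\ell_k}{h_k}\ge\frac{16}{17}\cdot\frac52\cdot\frac9{10}\cdot\frac12\cdot\frac{\rho\beta_{k-1}\ell_{k-1}}{h_{k-1}}\ge\frac{18}{17}a_k.$$

So the step passes the apex of $W$ and reaches $-tu_k$, where $t=\nu_kh_k-a_k>0$. As $\beta_k\le h_k$, we also have $t\le\beta_k\ell_k/h_k$.

The projection of $-tu_k$ on $W$ is $\rho tu_{k+1}$. Indeed, the residual $-t(u_k+\rho u_{k+1})$ is orthogonal to $u_{k+1}$ and has negative inner product with $u_k$. Thus $a_{k+1}=\rho t$ satisfies (4.6). ∎

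### 4.2. Lower bounds.

**THEOREM 4.2.** *Let $\{\alpha_k\}$ and $\{\beta_k\}$ satisfy (2.1) and $\Delta_k\le1$. For all $K$ and $G,R>0$, there are a linear program with three variables and three constraints, and a starting point, on which all the schemes of group C have*

$$\varepsilon_K\ge\frac{GR}{24\sqrt{1+S_K}}\ge\frac{GR}{24\sqrt{1+\alpha_1+\dots+\alpha_K}}.$$

*Proof.* Take $\varphi(z)=\eta z$ with $\eta=1/(12\sqrt{1+S_K})$, and choose $\rho\in(0,1/3]$ small enough for Lemma 4.1. By (4.4), $z_k\ge1-13\eta^2S_K\ge9/10$ for $k\le K$. Hence $\varepsilon_K\ge9\eta/10$.

For this instance we can take $G^2=3+\eta^2$ and $R^2=1+4\eta^2$, so $GR\le9/5$ and $\varepsilon_K\ge GR\eta/2$. Rescaling gives arbitrary $G$ and $R$. ∎

The instance in Theorem 4.2 depends on $K$. Logarithmic convergence also occurs on a single problem, with a standard feasible set.

**THEOREM 4.3.** *Assume (2.1), $\Delta_k\le1$, and $\beta_{k+1}\ge\frac56\beta_k$ for all $k$. Consider*

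$$\min\Big\{\sqrt{3/2}\,(\xi_1+\xi_2+2)+\tfrac1{48}(\xi_1-\xi_2)^2\ :\ |\xi_1|+|\xi_2|+|\xi_3|\le2\Big\}.\tag{4.8}$$

*There is a starting point, depending only on $\beta_1$, from which all the schemes of group C have $\varepsilon_K\ge1/(24(1+S_K))$ for every $K$.*

*Proof.* Use the isometric coordinates $y=((\xi_1+\xi_2+2)/\sqrt2,\ \xi_3)$ and $z=(\xi_1-\xi_2)/\sqrt2$. Let $u_1,u_2=(1,\pm\sqrt2)/\sqrt3$, so that $\rho=1/3$ and $c=(\sqrt3,0)$. The objective is that of (4.1) with $\varphi(z)=\eta z^2/2$ and $\eta=1/12$. Its minimum is $0$, attained at $\xi=(-1,-1,0)$.

By (4.4), the iterates of Lemma 4.1 are unchanged if the constraint $z\ge0$ is dropped. The set $W\times\mathbb R=\{|\xi_3|\le\xi_1+\xi_2+2\}$ contains the feasible set of (4.8), and the two coincide in the open region $\xi_1,\xi_2<0$. All the iterates lie in this region, since $\|y_k\|\le1/6$ and $0<z_k\le1$. Hence the tangent cones and the projections agree, and these are also the iterates for (4.8).

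We claim that $\zeta_k\le2\eta z_k$. This holds for $k=1$. Let $\alpha=\alpha_{k+1}$. Since $\beta_k\le\alpha_k\le\frac32\alpha$, (4.4) gives $z_{k+1}\ge(1-\alpha/2)z_k$. Inductively,

$$\zeta_{k+1}=\alpha\eta z_{k+1}+(1-\alpha)\zeta_k\le\Big(\alpha+\frac{2(1-\alpha)}{1-\alpha/2}\Big)\eta z_{k+1}\le2\eta z_{k+1}.$$

Together with (4.3), this yields $z_{k+1}\ge(1-t_k)z_k$, where $t_k=13\eta^2\beta_kz_k^2\le1/5$. Since $(1-t)^{-2}\le1+3t$ on $[0,1/5]$, we get $z_{k+1}^{-2}\le z_k^{-2}+\beta_k$. Thus $\lambda_k\ge z_k^2/24\ge1/(24(1+S_K))$ for $k\le K$. ∎

We can now state the classification. It follows from Theorem 3.4 and Observation 2.3 for the fast schemes, and from Theorem 4.2 and (2.3) for the slow ones, since (1.5) gives $\beta_k\ge\alpha_k/4$.

**COROLLARY 4.4.** *Assume (1.4) and (1.5), and let $K\ge\alpha_1^{-2}$ and $A_K=\alpha_1+\dots+\alpha_K$. The worst-case value of $\varepsilon_K/(GR)$ lies*

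- *between $1/\sqrt K$ and $32/\sqrt K$ for groups A and B and for the heavy ball schemes;*
- *between $1/(24\sqrt{1+A_K})$ and $2/\sqrt{A_K}$ for group C.*

Three special cases show the size of the gap. In each of them we use (1.5).

1. For constant $\alpha_k=\alpha$, which is within the hypotheses of [5], and $\varepsilon\to0$, the fast schemes need $\Theta(G^2R^2/\varepsilon^2)$ iterations to reach accuracy $\varepsilon$ in the worst case. Group C needs $\Theta(G^2R^2/(\alpha\varepsilon^2))$.

2. For $\alpha_k=10/(k+19)$ we have $A_K=\Theta(\log K)$. The fast schemes still need $\Theta(G^2R^2/\varepsilon^2)$ iterations, whereas group C needs $\exp(\Theta(G^2R^2/\varepsilon^2))$. On the single problem (4.8), from the starting point of Theorem 4.3, the errors are $O(1/\sqrt K)$ and $\Omega(1/\log K)$, respectively.

3. For $\alpha_k=1/(k+1)$, the hypotheses of Theorem 4.3 hold because $6(k+1)^3\ge5k(k+2)^2$. By Proposition 3.5, the gap between groups A and C on (4.8) is again that between a polynomial and a logarithmic rate.

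## 5. Conclusions and directions for future work.

### 5.1. Impact on Lagrangian duals.

In Lagrangian relaxation the multipliers are often subject only to sign constraints or bounds. Such sets have no obtuse angles, and the classification changes.

**PROPOSITION 5.1.** *If $X$ is a product of closed intervals, then $(g,\tilde d,\widehat d)$ and $(\widehat g,\tilde d,\widehat d)$ satisfy the upper bounds of Theorem 3.4 with $\kappa=1$ and of Proposition 3.5, under the respective hypotheses. For $(g,\tilde d,\tilde d)$, Theorem 4.2 remains true with $X=\mathbb R^3_+$.*

*Proof.* On a box, each coordinate of $\widehat d_k$ is either that of $\tilde d_k$ or zero. So if $d_k=\widehat d_k$, the coordinates in the support of $p_k$ do not move, and $p_k\in N_{k+1}$. Lemma 2.1(i) with $m=\theta_{k+1}(p_k+q_k)$ then gives $\|d_{k+1}\|\le\|\alpha_{k+1}\bar g_{k+1}+\theta_{k+1}w_k\|$. Hence (3.1) holds with $\chi_k=1$, which is the only scheme-dependent fact used in the two upper bounds.

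For the last claim, Case I of Lemma 4.1 does not use $\rho>0$, and $\rho=0$ gives the orthant. ∎

On a box, therefore, any one of the three projections suffices for the optimal order. On a general convex set, one should either store the projected direction or use $(\widehat g,\tilde d,\tilde d)$. Adding a projection can do harm: $(\widehat g,\tilde d,\tilde d)$ is fast, and projecting its step direction turns it into the slow scheme $(\widehat g,\tilde d,\widehat d)$.

### 5.2. Conclusions.

For the Polyak stepsize with an exact oracle and regular deflection, we have obtained:

- matching upper and lower bounds on the order of the error for all eight schemes of [5];
- an exponential separation among them, on three-dimensional examples;
- the optimal leading constant for group A and for the heavy ball schemes, when $\alpha_k\to0$ and $\Delta_k\to0$.

The results concern the best iterate, parameters fixed in advance, and a known $f^*$. We have not tried to optimize the constant $1/10$ in (1.4) or the constant for group B. An approximate oracle adds an error term to (3.2), and it is natural to ask how large the errors may be before the separation disappears. Target value stepsizes, adaptive deflection rules such as that of [2], and the deflection-restricted approaches of [5] also remain to be compared across the eight schemes.
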